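# Escape from Saddle Boundary Points in Polynomial Time under Perturbed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a local perturbation function under which linear reward-inaction learning reaches approximate pure equilibrium play in polynomial time in every finite weighted potential game. Agents play simultaneously. Each stores only its mixed strategy and observes only its own noisy payoff in $[0,1]$. The parameters depend on the number of agents $n$, the number of actions $m$, a bound on the weights and the desired accuracy, and not otherwise on the game. From any initial condition and over any horizon beyond $\widetilde O(n^{13}m^6\delta^{-4}\gamma^{-3})$, the expected fraction of rounds whose action profile is not a $\gamma$-Nash equilibrium is at most $\delta$. No nondegeneracy condition is imposed.

Two earlier remedies for boundary points lack this property. Without perturbation, there are potential games with $O(n)$ actions per agent in which every step-size rule common to the agents needs, from the uniform start, a number of rounds doubly exponential in $n$. With the fixed perturbation and vanishing steps of Chasparis, Shamma and Rantzer, degenerate potential games can reproduce any hyperbolic attractor for all sufficiently small perturbations, and convergence can then fail with positive probability.

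## 1 Introduction

Learning automata are among the simplest models of distributed decision making. An agent keeps a probability distribution over its actions and moves it toward the last action played, by an amount that grows with the reward. It needs no model of the other agents and no estimate of its own payoffs. This economy makes automata attractive in routing, coverage and other problems that can be posed as potential games [1].

The weakness of such schemes lies at the boundary of the simplex. An action whose probability has become small may never be tried again, so play can freeze at a profile that is not an equilibrium. One remedy is to adapt the step size to the payoffs [2, 3, 4]. Another is to perturb the decisions [5]. Chasparis, Shamma and Rantzer [6] proposed a *local* perturbation, which depends on the agent's own strategy only. Their convergence results for potential games are asymptotic and exclude stationary points on the boundary other than vertices. Convergence to pure equilibria further requires a sign condition on the correlation between the agents' updates [6, Proposition 8.2], which is impractical to verify for more than two agents [7]. Later work studies invariant measures in the limit of rare perturbations [7, 8].

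In this paper, we ask whether a local perturbation can make the automaton *fast* in *all* potential games. Theorem 8.1 shows that it can. We keep the linear recursion of [6], drive it by a binary response, and use a constant step size $\epsilon$. Abandoned actions are tried with probability of order $\epsilon^2$, while actions still in use receive an additional probability just below $\epsilon/2$. Over any horizon beyond $\widetilde O(n^{13}m^6\delta^{-4}\gamma^{-3})$, the realized profile is a pure $\gamma$-Nash equilibrium in all but an expected fraction $\delta$ of the rounds. Ties, continua of equilibria and degenerate saddles are allowed, and the sign condition is not needed.

We also show that the earlier remedies do not give such a guarantee. Without perturbation, every common step-size rule can require $\exp((32\gamma)^{1-n})$ rounds, even if it is chosen with full knowledge of the game (Theorem 4.1). Under the scheme of [6], the mean field of a degenerate potential game can follow an essentially arbitrary vector field, however small the perturbation (Theorem 4.2).

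Finite-time bounds in potential games are known for more elaborate algorithms. Coordinate ascent, in which the agents take turns, uses $\widetilde O(\gamma^{-3})$ samples [9]. For independent learners with bandit feedback, the published bounds known to us concern mixed equilibria and have larger exponents, for example $4.5$ in [10] and $5$ in [11]. Our bound has the exponent of the coordinated algorithm without turns, a clock or payoff estimates. Its dependence on $n$ and $m$ is worse. On the negative side, [12] proves an exponential lower bound for follow-the-regularized-leader, and a doubly exponential one for fictitious play at exponentially small accuracy. Theorem 4.1 shares with [12] the mechanism of growing delays, but it holds at constant accuracy and for adaptive step sizes.

Section 2 fixes terminology and Section 3 defines the learning schemes. Section 4 states the two negative results, which are proved in the appendices. Section 5 computes the incremental gain of a corrected potential, and Section 6 controls its second-order terms. Section 7 analyzes the exit from vertices. Section 8 proves the main theorem, and Section 9 concludes.

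*Notation:*

- $|x|$, $|x|_1$ and $|x|_\infty$ are the Euclidean, $\ell_1$ and $\ell_\infty$ norms.
- $e_j$ is the $j$-th unit vector, and $\mathbf 1\{\cdot\}$ is an indicator.
- $\widetilde O(\cdot)$ hides logarithmic factors and constants that depend on the weight bound $\omega$ of Section 2.3.

## 2 Terminology

### 2.1 Game

The set of agents is $\mathcal I=\{1,\dots,n\}$. Agent $i$ has an action set $\mathcal A_i$, with $2\le|\mathcal A_i|\le m$, and a payoff function $R_i:\mathcal A\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$. For $\alpha\in\mathcal A$, let
$$\operatorname{gap}(\alpha)\triangleq\max_{i\in\mathcal I,\ j\in\mathcal A_i}\,[R_i(j,\alpha_{-i})-R_i(\alpha)].$$

**Definition 2.1 (Approximate Nash equilibrium)** *An action profile $\alpha$ is a $\gamma$-Nash equilibrium if $\operatorname{gap}(\alpha)\le\gamma$.*

### 2.2 Strategy and expected payoff

A strategy $x_i=(x_{ij})_j$ is a probability vector on $\mathcal A_i$, and $\boldsymbol\Delta$ is the set of strategy profiles. We identify a function on $\mathcal A$ with its multilinear extension. We write $U_{ij}(x)\triangleq R_i(e_j,x_{-i})$ and $u_i(x)\triangleq R_i(x)$.

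### 2.3 Potential games

**Assumption 2.1 (Weighted potential)** *There are $f:\mathcal A\to\mathbb R$ and weights $w_i\in[1,\omega]$ such that, for each $i$, the function $f-w_iR_i$ does not depend on $\alpha_i$.*

The potential is *exact* if $\omega=1$. After rescaling payoffs, the assumption covers common-payoff games, congestion games and rescaled partnership games. It implies $\max f-\min f\le\omega n$.

## 3 Perturbed Learning Automata

### 3.1 Linear reward-inaction scheme

In round $k$ the agents independently choose actions $\alpha_i(k)$, and agent $i$ observes $r_i(k)\in[0,1]$. Given the past and $\alpha(k)$, the vector $r(k)$ has mean $R(\alpha(k))$ and a law that depends only on $\alpha(k)$. Its entries may be correlated. Agent $i$ forms a *response* $b_i(k)\in[0,1]$ and updates
$$x_i(k+1)=x_i(k)+\epsilon(k)\,b_i(k)\,[e_{\alpha_i(k)}-x_i(k)].\tag{1}$$

In the *unperturbed* scheme, $\alpha_i(k)$ is drawn from $x_i(k)$. The scheme of [6], with the perturbation function proposed there, takes $b_i=R_i(\alpha)$ and $\epsilon(k)=1/(k^\nu+1)$ with $\nu\in(1/2,1]$. It draws actions from
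$$\sigma_{ij}=(1-\zeta_i)x_{ij}+\frac{\zeta_i}{|\mathcal A_i|},\qquad \zeta_i=\lambda\,\frac{\max\{|x_i|_\infty-\beta,0\}^2}{(1-\beta)^2}.\tag{2}$$

### 3.2 Critically perturbed scheme

Let the step size be a constant $\epsilon$, and set
$$\ell\triangleq\log\frac1\epsilon,\qquad \kappa\triangleq\frac1{n\ell^4},\qquad a\triangleq\epsilon\ell^2,\qquad \theta\triangleq\Big(1-\frac1\ell\Big)\frac\epsilon2 .$$
The response is binary. Using a private coin, agent $i$ sets $b_i(k)=1$ with probability $\kappa(1+\kappa r_i(k))$.

Define
$$h_{ij}\triangleq\frac{\theta}{x_{ij}+a},\qquad H_{ij}\triangleq h_{ij}-\sum_{j'}x_{ij'}h_{ij'},\qquad s_{ij}\triangleq x_{ij}(1+H_{ij}).$$
Since $|H_{ij}|\le\theta/a\le\ell^{-2}/2$, the vector $s_i$ is a strategy. Actions are drawn from
$$\sigma_{ij}\triangleq(1-\lambda)s_{ij}+\lambda/|\mathcal A_i|.\tag{3}$$
We realize (3) by letting each agent *tremble* with probability $\lambda$, independently of everything else. A trembling agent chooses uniformly, and any other agent chooses according to $s_i$.

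**Assumption 3.1 (Parameters)** *For given $\gamma,\delta\in(0,1]$,*
$$\epsilon\le\epsilon_0,\qquad \epsilon\ell^{14}\le\frac{\delta\gamma}{n^4m^2},\qquad \lambda=\frac{\delta\epsilon^2}{n^3m\ell^7},$$
*where $\epsilon_0>0$ is a sufficiently small constant depending only on $\omega$.*

### 3.3 Discussion

The rule (3) is local and does not depend on time. Before normalization, an action with $x_{ij}\gg a$ receives a bonus of about $\theta$. The value $\epsilon/2$ corresponds to the critical immigration rate in Feller's classification of the boundary of a branching diffusion [13]. At this rate the logarithm of a small probability has almost no drift when payoffs are equal. Just below it, a newly tried action that is no worse than the current one reaches a substantial probability with a chance that is only polylogarithmically small. Unneeded actions are nevertheless abandoned.

Trembles can therefore be rare, which permits an analysis by successive trials in the spirit of [14]. They are not so rare that overlaps between trials can be ignored. During an overlap, the updates of different agents are correlated through the payoffs, and this correlation can lower the potential. This is the term whose sign is assumed in [6]. Section 6 bounds its cumulative effect whatever its sign.

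## 4 Limitations of Earlier Schemes

### 4.1 Unperturbed dynamics

**Theorem 4.1 (Tailored step sizes)** *Let $n,m\ge2$ and $0<\gamma\le1/80$. There is an exact potential game with $n$ agents, $m$ actions each and payoffs in $[1/4,1]$ with the following property. Run the unperturbed scheme from uniform strategies. Let the step sizes $\epsilon(k)\in[0,1]$ be common to all agents and depend arbitrarily on the game and on the history before round $k$. Let the responses have mean $c_0+c_1R_i(\alpha(k))$ given the past and $\alpha(k)$, for constants $c_0$ and $c_1\ge0$. Then*
$$\mathbb P[\alpha(k)\text{ is a }\gamma\text{-Nash equilibrium}]\le\frac{n}{\gamma m}\qquad\text{whenever }k+1\le\exp\big((32\gamma)^{1-n}\big).$$

**Proof.** See Appendix A. □

For $\gamma=1/80$ and $m=800n$, equilibrium play thus has probability at most $1/10$ for doubly exponentially many rounds. The theorem covers both kinds of response used in Section 3.

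### 4.2 Fixed perturbation

**Theorem 4.2 (Arbitrary dynamics in potential games)** *Fix $\beta\in(1/2,1)$, a closed ball $K\subset(1-\beta,\beta)^d$, a smooth vector field $v$ on $K$, and $\eta>0$. There are an exact potential game, with two actions per agent and payoffs in $(0,1]$, and constants $c,\gamma,\lambda_0>0$, such that the scheme (2) satisfies the following for every $\lambda\in(0,\lambda_0)$.*

*(a) Let $z$ collect the probabilities with which the first $d$ agents play action $1$. The mean field has a locally invariant, normally attracting manifold which is a graph over $z\in K$. On it, $\dot z=c\lambda v_\lambda(z)$ with $\|v_\lambda-v\|_{C^1(K)}\le\eta$.*

*(b) Suppose that $v$ has a hyperbolic attractor $\Gamma$ without stationary points in the interior of $K$, and that $\eta$ is small enough. Then the mean field has an attractor orbit equivalent to $\Gamma$. From any initial condition, the limit set of $x(k)$ lies in this attractor with positive probability. Almost surely on that event, $x(k)$ does not converge, and the rounds with $\operatorname{gap}(\alpha(k))>\gamma$ have lower density at least $(1-\beta)/2$.*

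**Proof.** See Appendix B. □

The attractor may be a stable periodic orbit or a chaotic set. The games have continua of equilibria, so they lie outside Assumption 5.1 of [6], and the attractor is within $O(\lambda)$ of the set of mixed equilibria. Drift along such sets was studied in [15]. Cycles caused by mutation in a single population appear in [16], and arbitrary dynamics in general matrix games appear in [17]. Here they arise in exact potential games, because the effect of a tremble on the strategy is proportional to the payoff level.

## 5 Incremental Gain of the Potential

Sections 5–8 concern the scheme of Section 3.2 under Assumptions 2.1 and 3.1. The constants $c,C$ and those in $O(\cdot)$ depend only on $\omega$. We freely use inequalities that hold once $\ell$ exceeds such a constant; these determine $\epsilon_0$. Note that
$$n\kappa=\ell^{-4},\qquad n^2m\le\epsilon^{-1/2},\qquad \epsilon^3\le\lambda\le\frac{\epsilon^2}{n^2\ell^7}.\tag{4}$$

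Let $P$ be the transition operator of a round in which nobody trembles, and let $\delta x$ be the increment in such a round. Given $\alpha_i=j$, agent $i$ then updates with probability $\kappa Q_{ij}$, where $Q_{ij}\triangleq1+\kappa U_{ij}(s)$. Define
$$G_{ij}\triangleq\kappa\,(U_{ij}(x)-u_i(x)),\qquad V_i\triangleq\sum_jx_{ij}G_{ij}^2,\qquad D_{ij}\triangleq\frac{x_{ij}(1-x_{ij})}{(x_{ij}+a)^2},\qquad D_i\triangleq\sum_jD_{ij}.$$
With $V\triangleq\sum_iV_i$ and $D\triangleq\sum_iD_i$, set
$$W\triangleq V+\epsilon^2D,\qquad J\triangleq\sum_{i\ne l}\sum_{j,j'}x_{ij}x_{lj'}\,\big|G_{ij}(e_{j'},x_{-l})-G_{ij}(x)\big| .$$
The quantity $V$ measures payoff differences among the actions in use, $D$ measures the failure of the strategies to be pure, and $J$ measures pairwise interaction. We have $W\le n\kappa^2+nm\epsilon\le1$.

The corrected potential is
$$L(x)\triangleq\kappa f(x)-\theta\sum_iw_i\sum_j\log(x_{ij}+a).$$
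The correction has the opposite sign to the usual logarithmic barrier. It cancels, to first order, the loss of potential caused by the bonus.

**Lemma 5.1 (Incremental gain)** *For all $x\in\boldsymbol\Delta$,*
$$PL-L\ \ge\ \frac{\kappa\epsilon}{12\ell}\,W-8\omega\kappa^2\epsilon^2J .$$

**Proof.** *First-order terms.* For agent $i$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(x_i)$. The vectors $G_i$ and $H_i$ have mean zero. Moreover $\|G_i\|^2=V_i$ and
$$\|H_i\|^2=\sum_jx_{ij}h_{ij}^2-\Big(\sum_jx_{ij}h_{ij}\Big)^2\le\sum_jx_{ij}(1-x_{ij})h_{ij}^2=\theta^2D_i .$$
The part of $L(x+\delta x)-L(x)$ that is linear in $\delta x_i$ has expectation
$$w_i\kappa\epsilon\,\big\langle(1+H_i)Q_i,\ G_i-H_i\big\rangle .$$
Write $(1+H_{ij})Q_{ij}=1+\kappa u_i(x)+G_{ij}+H_{ij}+\rho_{ij}$, where
$$\rho_{ij}=\kappa\,(U_{ij}(s)-U_{ij}(x))+H_{ij}(Q_{ij}-1).$$
Since $|s-x|_1\le\sum_l\|H_l\|\le\theta\sqrt{nD}$, we have $\|\rho_i\|\le2\kappa\theta\sqrt{nD}$. By the Cauchy–Schwarz inequality,
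$$\sum_i|\langle\rho_i,G_i-H_i\rangle|\le2n\kappa\,\theta\sqrt D\,(\sqrt V+\theta\sqrt D)=O(\ell^{-4})W .$$
Hence the first-order terms contribute at least
$$\kappa\epsilon\sum_iw_i(V_i-\theta^2D_i)-O(\ell^{-4})\kappa\epsilon W.\tag{5}$$

*Remainder of the logarithms.* Let $t=\delta x_{ij}/(x_{ij}+a)$. Then $|t|\le\ell^{-2}$, so $-\log(1+t)\ge-t+(1-\ell^{-2})t^2/2$. Since $s_i\ge(1-\ell^{-2})x_i$ and $Q_i\ge1$, we have $\mathbb E t^2\ge(1-\ell^{-2})\kappa\epsilon^2D_{ij}$. The remainders therefore contribute at least
$$\kappa\epsilon\,\frac{(1-\ell^{-2})^2}{1-1/\ell}\sum_iw_i\theta^2D_i\ \ge\ \kappa\epsilon\Big(1+\frac1{2\ell}\Big)\sum_iw_i\theta^2D_i.\tag{6}$$

*Remainder of the potential.* By multilinearity, it equals
$$\kappa\sum_{S\subseteq\mathcal I,\ |S|\ge2}\epsilon^{|S|}\Big(\prod_{i\in S}b_i\Big)f_S,\qquad f_S\triangleq f\big((e_{\alpha_i}-x_i)_{i\in S},\,x_{-S}\big).$$
Given $\alpha$, the product of the $b_i$ has mean at most $(2\kappa)^{|S|}$. For $S=\{i,l\}$,
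$$\kappa f_S=w_i\,[G_{i\alpha_i}(e_{\alpha_l},x_{-l})-G_{i\alpha_i}(x)].$$
As $s\le2x$, the pairs contribute at most $8\omega\kappa^2\epsilon^2J$ in absolute value.

For any $i\in S$, we may replace $f$ by $w_iR_i$ in $f_S$. Thus $|f_S|\le\omega\prod_{i\in S}2(1-x_{i\alpha_i})$. Put $z=8\kappa\epsilon\sum_i(1-|x_i|^2)$. The sets with $|S|\ge3$ contribute at most $\omega\kappa\sum_{q\ge3}z^q/q!\le\omega\kappa z^3$ in absolute value. Since $z\le8n\kappa\epsilon$ and $z\le16\kappa\epsilon D$, this is $O(\ell^{-4})\kappa\epsilon W$.

Adding these bounds to (5) and (6), and using $w_i\ge1$ and $\theta^2\ge\epsilon^2/5$, proves the lemma. □

## 6 Second-Order Terms

The term $J$ cannot be absorbed by $W$ pointwise: at a mixed equilibrium, $V$ vanishes and $J$ need not. We show instead that the process cannot stay where interaction is strong and payoff differences are small.

### 6.1 An almost invariant measure

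On the interior of $\boldsymbol\Delta$, let
$$d\mu\triangleq\prod_i\frac{dx_i}{\prod_jx_{ij}},$$
where $dx_i$ is Lebesgue measure in any $|\mathcal A_i|-1$ of the coordinates. This is the volume preserved by the multi-population replicator flow [18]. The recursion (1) has an exact counterpart of that property.

Let $F_{ij}$ be the map that replaces $x_i$ by $(1-\epsilon)x_i+\epsilon e_j$. In the coordinates $(x_{ij'})_{j'\ne j}$, it is a dilation, and the $i$-th factor of $x_{ij}\,d\mu$ is $\prod_{j'\ne j}dx_{ij'}/x_{ij'}$. Therefore
$$\int(\psi\circ F_{ij})\,x_{ij}\,d\mu=\int\psi\,\mathbf 1\{x_{ij}>\epsilon\}\,x_{ij}\,d\mu\tag{7}$$
for every nonnegative or integrable $\psi$.

**Lemma 6.1 (Almost invariance)** *For measurable $\psi\ge0$, $\ \int P\psi\,d\mu\le\int\psi\,(1+4\kappa\epsilon^2D)\,d\mu$.*

**Proof.** Let $\pi(S|\alpha)$ be the probability that $S$ is the set of updating agents when $\alpha$ is played. It does not depend on $x$. Applying (7) to each agent in $S$ gives
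$$\int P\psi\,d\mu=\int\psi\sum_{\alpha,S}\pi(S|\alpha)\prod_{i\in S}\tilde s_{i\alpha_i}\prod_{i\notin S}s_{i\alpha_i}\,d\mu,$$
where $\tilde s_{ij}(x)=x_{ij}\,(1+H_{ij}(F_{ij}^{-1}x))\,\mathbf 1\{x_{ij}>\epsilon\}$.

Suppose $x_{ij}>\epsilon$ and let $z=F_{ij}^{-1}x$. Then $z_{ij'}\ge x_{ij'}$ for $j'\ne j$, and $x_{ij}-z_{ij}=\epsilon(1-x_{ij})/(1-\epsilon)\le\epsilon$. Since $y\mapsto y/(y+a)$ is increasing,
$$H_{ij}(z)-H_{ij}(x)\le\theta\,\frac{1-z_{ij}}{z_{ij}+a}-\theta\,\frac{1-x_{ij}}{x_{ij}+a}=\frac{\theta(1+a)(x_{ij}-z_{ij})}{(z_{ij}+a)(x_{ij}+a)}\le\frac{\epsilon^2(1-x_{ij})}{(x_{ij}+a)^2}.$$
Thus $\tilde s_{ij}\le s_{ij}+\epsilon^2D_{ij}$ everywhere.

Insert this bound and expand the product over $S$. Given $\alpha$, the probability that $S$ contains a set $S'$ is at most $(2\kappa)^{|S'|}$. The sum over $\alpha$ and $S$ is therefore at most
$$\prod_i(1+2\kappa\epsilon^2D_i)\le1+4\kappa\epsilon^2D.\qquad\square$$

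### 6.2 An uncertainty inequality

For $\varphi\in L^2(\mu)$, define
$$\mathcal E(\varphi)\triangleq\sum_{l,j'}\int(\varphi\circ F_{lj'}-\varphi)^2\,x_{lj'}\,d\mu .$$
The next proof is a discrete form of the commutator proof of Heisenberg's inequality.

**Lemma 6.2 (Uncertainty)** *For $\varphi\in L^2(\mu)$,*
$$\frac\epsilon2\int J\varphi^2\,d\mu\le2n\,\mathcal E(\varphi)+n\ell^2\int W\varphi^2\,d\mu .$$

**Proof.** Fix $i\ne l$ and actions $j\in\mathcal A_i$, $j'\in\mathcal A_l$. Write
$$F=F_{lj'},\qquad g=G_{ij},\qquad q(x)=g(e_{j'},x_{-l})-g(x),\qquad \nabla\varphi=\varphi\circ F-\varphi,\qquad d\mu'=x_{ij}x_{lj'}\,d\mu .$$
Since $g$ is affine in $x_l$, we have $g\circ F=g+\epsilon q$ and $q\circ F=(1-\epsilon)q$. In particular, $\chi=\operatorname{sign}q$ is invariant under $F$. Applying (7) to $\psi=x_{ij}\chi g\varphi^2$ gives
$$\epsilon\int|q|(\varphi\circ F)^2d\mu'=\int\chi g\,[\varphi^2-(\varphi\circ F)^2]\,d\mu'-\int\chi g\varphi^2\,\mathbf 1\{x_{lj'}\le\epsilon\}\,d\mu' .$$
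We have $\varphi^2\le2(\varphi\circ F)^2+2(\nabla\varphi)^2$ and
$$|g|\,\big|\varphi^2-(\varphi\circ F)^2\big|\le g^2\varphi^2+(1+|g|)(\nabla\varphi)^2 .$$
Also $|g|+\epsilon|q|\le1$ and $|g|\le\ell^2g^2/2+1/(2\ell^2)$. It follows that
$$\frac\epsilon2\int|q|\varphi^2d\mu'\le2\int(\nabla\varphi)^2d\mu'+\int\Big[\ell^2g^2+\frac{\mathbf 1\{x_{lj'}\le\epsilon\}}{2\ell^2}\Big]\varphi^2\,d\mu' .$$
If $x_{lj'}\le\epsilon$, then $x_{lj'}\le2a^2D_{lj'}=2\ell^4\epsilon^2D_{lj'}$. Summing over $i,l,j,j'$ gives the claim. □

### 6.3 Cumulative bounds

Set
$$Y\triangleq\frac{\kappa\epsilon}{16n}J-\frac{\kappa\ell^2}{4}W .$$

**Proposition 6.1 (Cumulative interaction)** *For the chain with transition operator $P$, any initial state $x\in\boldsymbol\Delta$ and any $1\le N\le\lceil1/\lambda\rceil$,*
$$\mathbb E\sum_{k<N}Y(x(k))\le Cnm\ell .$$

**Proof.** *Step 1: a contraction.* In one round, nobody updates with probability at least $1-2n\kappa$. Agent $l$ alone updates, toward $j'$, with probability at least $(1-2n\kappa)\kappa s_{lj'}$. A variance is half the mean squared difference of two independent copies, so
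$$P(\varphi^2)-(P\varphi)^2\ge\frac\kappa2\sum_{l,j'}x_{lj'}(\varphi\circ F_{lj'}-\varphi)^2 .$$
Integrating and applying Lemmas 6.1 and 6.2, we obtain
$$\int(P\varphi)^2d\mu\le\int\varphi^2\Big[1+4\kappa\epsilon^2D+\frac{\kappa\ell^2}4W-\frac{\kappa\epsilon}{8n}J\Big]d\mu\le\int\varphi^2e^{-2Y}d\mu .$$
Hence $\mathcal K\varphi\triangleq P(e^Y\varphi)$ is a contraction of $L^2(\mu)$.

*Step 2: a smoothed initial state.* Let $\rho=1/(12nN^2)$. Start a second chain at
$$\tilde x(0)=(1-2\rho)x+\rho\bar x+\rho\xi,$$
where $\bar x$ is the profile of uniform strategies and $\xi$ is uniformly distributed on $\boldsymbol\Delta$. The density $p$ of $\tilde x(0)$ with respect to $\mu$ is at most $(m/\rho)^{nm}$.

Up to time $N$, this chain stays in the set $B$ where all coordinates are at least $t=(1-\epsilon)^N\rho/m$. Splitting each simplex according to its largest coordinate gives $\mu(B)\le[m^2\log^m(1/t)]^n$. By Step 1,
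$$\mathbb E\exp\sum_{k=1}^{N-1}Y(\tilde x(k))=\int p\,\mathcal K^{N-1}\mathbf 1_B\,d\mu\le\big[(m/\rho)^{nm}\mu(B)\big]^{1/2}.$$
By (4), the logarithms of $n$, $m$ and $N$ are $O(\ell)$. Also $|Y|\le1$. Jensen's inequality now gives $\mathbb E\sum_{k<N}Y(\tilde x(k))\le Cnm\ell$.

*Step 3: removing the smoothing.* We use the distance-diminishing property of (1), as in [19]. Couple the two chains so that they have the same actions and responses for as long as possible. While they do, $|x(k)-\tilde x(k)|_1$ does not increase, and so it is at most $4n\rho$. The map $x\mapsto s$ is $2$-Lipschitz in $|\cdot|_1$. The coupling therefore fails within $N$ rounds with probability at most $4n\rho N$.

In the same norm, $J$, $V$ and $\epsilon^2D$ have Lipschitz constants $O(n^2\kappa)$, $O(n\kappa^2)$ and $O(\ell^{-4})$. Thus $Y$ is $1$-Lipschitz. The two expected sums differ by at most $4n\rho N+8n\rho N^2\le1$. □

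We now return to the full process. A *tremble round* is a round in which some agent trembles. Given a horizon $T$, let $T'$ be the first tremble round at or after $T$.

**Proposition 6.2 (Cumulative gain)** *For every initial state and every $T\ge1$,*
$$\kappa\epsilon\,\mathbb E\sum_{k\le T'}W(x(k))\le C\ell\,(1+\epsilon n^2m\lambda T).\tag{8}$$

**Proof.** Condition on the set of tremble rounds. In all other rounds the state moves according to $P$. Partition $\{0,\dots,T'\}$ into single tremble rounds and as few blocks as possible of at most $\lceil1/\lambda\rceil$ consecutive other rounds. The expected number of tremble rounds is at most $n\lambda T+1$, and $\mathbb ET'\le T+1/\lambda$. So the expected number of pieces is at most $3(n\lambda T+1)$.

By the definition of $Y$,
$$8\omega\kappa^2\epsilon^2J=128\omega\ell^{-4}\epsilon Y+32\omega\ell^{-2}\kappa\epsilon W .$$
Lemma 5.1 and Proposition 6.1 show that the expected increase of $L$ over a block is at least
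$$\frac{\kappa\epsilon}{24\ell}\,\mathbb E\sum_{k\in\text{block}}W(x(k))-\epsilon nm .$$
The same bound holds for a tremble round, because any round changes $L$ by at most $n\epsilon$, and $W\le1$. Finally,
$$\max L-\min L\le\kappa\omega n+\theta\omega nm\log(1+1/a)\le1 .$$
Summing over the pieces and taking expectations proves (8). □

## 7 Exit from Boundary Points

Call a state *nearly pure* if $D\le1/4$.

**Lemma 7.1 (Nearly pure states)** *If $x$ is nearly pure, there is a unique profile $\hat\alpha(x)$ such that $x_{ij}\le2a^2$ for all $i$ and all $j\ne\hat\alpha_i(x)$. At state $x$, this profile is played with probability at least $1-\epsilon$.*

**Proof.** Let $y=x_{ij}\le1/2$. Then $D_{ij}\le1/4$ gives $2y\le(y+a)^2\le y+2a^2$, so $y\le2a^2$. As $2ma^2<1$, each agent has exactly one coordinate above $1/2$. Any other profile is played with total probability at most $n\lambda+4nma^2\le\epsilon$. □

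Suppose that $x(k_0)$ is nearly pure, that $\alpha=\hat\alpha(x(k_0))$, and that $g=\operatorname{gap}(\alpha)\ge\epsilon$. Fix a pair $(i,j)$ attaining the gap. We say that a *trial* starts in round $k_0$ if agent $i$ trembles, plays $j$ and has $b_i=1$, while the others play $\alpha_{-i}$. Given the past, this has probability at least $\lambda\kappa/(2m)$.

**Lemma 7.2 (Gain of a trial)** *Suppose that a trial starts in round $k_0$, and let $k_1$ be the next tremble round. Conditionally on the history through round $k_0$,*
$$\kappa\epsilon\,\mathbb E\sum_{k=k_0+1}^{k_1}W(x(k))\ge c\,\kappa g\,\ell^{-4}.$$

**Proof.** Write $y=x_{ij}$ and $h=h_{ij}$. Let $M$ be the sum of all coordinates $x_{lj'}$ with $j'\ne\alpha_l$ and $(l,j')\ne(i,j)$. At time $k_0+1$ we have $\epsilon\le y\le2\epsilon$ and $M\le2nma^2$.

Call a round after $k_0$ *regular* if nobody trembles and the profile played is $\alpha$ or $(j,\alpha_{-i})$. Let $\tau$ be the first time after $k_0$ at which either $y\notin(\epsilon/2,1/\ell)$ or an irregular round has just ended. Then $\tau\le k_1+1$, so $\tau$ is integrable. Regular rounds do not increase $M$. Hence, by (4), before time $\tau$,
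$$M\le\epsilon/\ell,\qquad M/(\kappa\epsilon)\le2\sqrt\epsilon\,\ell^8.\tag{9}$$

*Step 1: moments.* Consider a state before time $\tau$. Under $P$,
$$\mathbb E\,\delta y=\kappa\epsilon y\sum_{j'\ne j}x_{ij'}\big[(1+H_{ij})(Q_{ij}-Q_{ij'})+(h-h_{ij'})Q_{ij'}\big].$$
For $j'=\alpha_i$, the difference $U_{ij}(s)-U_{ij'}(s)$ is within $4M$ of $g$, so $0\le Q_{ij}-Q_{ij'}\le2\kappa g$. For this index we also have $x_{ij'}\ge1-2/\ell$ and $h_{ij'}\le2\theta\le4h/\ell$. The remaining terms of the sum total at most $M\le h/\ell$ in absolute value. Therefore
$$\kappa\epsilon yh\,(1-O(1/\ell))\le\mathbb E\,\delta y\le\kappa\epsilon y\,(4\kappa g+2h).\tag{10}$$
In addition,
$$\mathbb E(\delta y)^2\le\kappa(1+\kappa)\epsilon^2(s_{ij}+y^2)\le\kappa\epsilon^2y\,(1+O(1/\ell)).\tag{11}$$

*Step 2: probability of success.* Let $Z(y)=(y+a)^q$ with $0<q\le1$. Since $|\delta y|\le\ell^{-2}(y+a)$, Taylor's formula with (10) and (11) gives
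$$PZ-Z\ge qZ\,\frac{\kappa\epsilon^2y}{2(y+a)^2}\Big(q-\frac{C_1}\ell\Big),$$
where $C_1$ does not depend on $q$. Take $q=(C_1+1)/\ell$. Then $e^{-C_1-1}\le Z\le1$ up to time $\tau$. Moreover $y/(y+a)^2\ge1$ on $(\epsilon/2,1/\ell)$. By (4),
$$PZ-Z\ge c\kappa\epsilon^2\ell^{-2}\ge n\lambda .$$

Let $X=Z-2M/(\kappa\epsilon)$ as long as all rounds after $k_0$ have been regular, and let $X=0$ afterwards. Before $\tau$, a round is irregular with probability at most $n\lambda+2M$. Each agent updates with conditional probability at least $\kappa$, so the next value of $M$, multiplied by the indicator of a regular round, has mean at most $(1-\kappa\epsilon)M$. The conditional mean of the next value of $X$ is therefore at least
$$PZ-n\lambda-2M-\frac{2(1-\kappa\epsilon)M}{\kappa\epsilon}\ \ge\ X .$$
So $X$, stopped at $\tau$, is a bounded submartingale. At time $\tau$ it is at most $1$ if $y(\tau)\ge1/\ell$, and at most $Z(\epsilon/2)$ otherwise. Optional stopping and (9) yield
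$$\mathbb P[y(\tau)\ge1/\ell]\ge Z(\epsilon)-Z(\epsilon/2)-4\sqrt\epsilon\,\ell^8\ge c\ell^{-3}.$$
In particular, $\mathbb E\,y(\tau)\ge c\ell^{-4}$.

*Step 3: gain.* Among the rounds $k_0<k<\tau$, at most one is a tremble round, and it raises $y$ by at most $\epsilon$. The upper bound in (10) gives
$$c\ell^{-4}-3\epsilon\le\kappa\epsilon\,\mathbb E\sum_{k_0<k<\tau}y\,(4\kappa g+2h).\tag{12}$$
Before $\tau$, we have $G_{ij}\ge\kappa[(1-2/\ell)(g-2M)-M]\ge\kappa g/2$ and $yh^2\le\epsilon^2D$. Hence
$$\kappa g\,y\,(4\kappa g+2h)\le5y\kappa^2g^2+yh^2\le20W .$$
Multiplying (12) by $\kappa g$ completes the proof. □

## 8 Convergence to Pure Nash Equilibria

**Theorem 8.1 (Equilibrium play in polynomial time)** *Under Assumptions 2.1 and 3.1, let all agents use the scheme of Section 3.2. For every $x(0)\in\boldsymbol\Delta$ and every $T\ge T_0\triangleq n\ell^7/(\delta\epsilon^3)$,*
$$\frac1T\sum_{k<T}\mathbb P\big[\alpha(k)\text{ is not a }\gamma\text{-Nash equilibrium}\big]\le\delta .$$
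*For the largest admissible $\epsilon$, we have $T_0=\widetilde O(n^{13}m^6\delta^{-4}\gamma^{-3})$.*

**Proof.** A state that is not nearly pure has $W\ge\epsilon^2/4$. By (8), the expected fraction of rounds spent in such states is at most
$$Cn\ell^5\Big(\frac1{\epsilon^3T}+\frac{n^2m\lambda}{\epsilon^2}\Big)\le\frac{C\delta}{\ell^2}.\tag{13}$$

Let $N_T$ be the number of rounds $k<T$ in which $x(k)$ is nearly pure and $\operatorname{gap}(\hat\alpha(x(k)))>\gamma$. Since $\gamma\ge\epsilon$, a trial starts in each such round with conditional probability at least $\lambda\kappa/(2m)$. Trials start in tremble rounds, so their intervals $(k_0,k_1]$ are disjoint and contained in $[0,T']$. Lemma 7.2 and (8) give
$$\frac{\lambda\kappa}{2m}\cdot c\kappa\gamma\ell^{-4}\cdot\mathbb EN_T\le C\ell\,(1+\epsilon n^2m\lambda T).$$
For $T\ge T_0$ we have $1/(\lambda T)\le n^2m\epsilon$. Consequently,
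$$\frac{\mathbb EN_T}{T}\le\frac{Cn^2m\ell^{13}}{\gamma}\Big(\frac1{\lambda T}+n^2m\epsilon\Big)\le\frac{Cn^4m^2\epsilon\ell^{13}}{\gamma}\le\frac{C\delta}{\ell}.\tag{14}$$

In every other round, a $\gamma$-Nash equilibrium is played with conditional probability at least $1-\epsilon$, by Lemma 7.1. The sum of (13), (14) and $\epsilon$ is at most $\delta$ when $\epsilon_0$ is small enough. □

If $\gamma$ is smaller than every positive gain from a unilateral deviation, the equilibria in Theorem 8.1 are exact pure Nash equilibria.

Since the scheme does not depend on time and the initial state is arbitrary, the bound holds on every window of at least $T_0$ rounds. In particular, the agents recover without a restart after their strategies are corrupted, or after the game is replaced by another on the same action sets that satisfies Assumption 2.1.

## 9 Conclusions

A local perturbation on the scale of the step size makes the linear reward-inaction automaton a polynomial-time learning rule for approximate pure equilibria in all weighted potential games. The correlation between the agents' updates needs no sign condition, because an almost invariant measure limits its cumulative effect. By contrast, tailoring a common step size can be doubly exponentially slow, and the fixed perturbation (2) can produce arbitrary dynamics in degenerate games.

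The guarantee concerns the expected fraction of rounds, rather than convergence of individual trajectories. We have not optimized the powers of $n$, $m$ and $\delta$. We also do not claim that (3) is the only perturbation that gives a polynomial bound.

## A Proof of Theorem 4.1

Let $\eta=2\gamma$ and $\iota_i=\mathbf 1\{\alpha_i=1\}$, with $\iota_0=1$ and $\iota_{n+1}=0$. Define
$$R_i=\tfrac12+\eta\iota_i-\tfrac14\big[\iota_i(1-\iota_{i-1})+\iota_{i+1}(1-\iota_i)\big].$$
An exact potential is $\sum_i[\eta\iota_i-\iota_i(1-\iota_{i-1})/4]$. At any profile other than $(1,\dots,1)$, the first agent not playing $1$ gains at least $\eta$ by switching to it. Hence every $\gamma$-Nash equilibrium has $\alpha_n=1$.

Put $y_i=x_{i1}$, with $y_0=1$ and $y_{n+1}=0$, and let $t(k)=c_1\sum_{k'<k}\epsilon(k')$. Given the past, $y_i(k+1)-y_i(k)$ has mean
$$c_1\epsilon(k)\,y_i(1-y_i)B_i,\qquad B_i=\eta-\tfrac14(1-y_{i-1})+\tfrac14y_{i+1}.$$
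Let $\rho=1/(16\eta)$, $t_0=0$, and $t_i=8\rho^i$ for $i\ge1$. Let $\tau_i$ be the first $k$ with $t(k)\ge t_i$. Let $\tau$ be the first $k$ such that $y_i(k)>4\eta$ and $k<\tau_i$ for some $i\in\mathcal I$.

For $k<\tau\wedge\tau_i$ we have $y_{i+1}\le4\eta$, so $B_i\le2\eta$. For $k<\tau\wedge\tau_{i-1}$ we also have $y_{i-1},y_i\le4\eta$, so
$$(1-y_i)B_i\le(1-4\eta)(3\eta-1/4)\le-1/8 .$$
Define
$$\phi_i(k)=-\tfrac18\,t(k\wedge\tau_{i-1})+2\eta\,[t(k)-t(k\wedge\tau_{i-1})].$$
Then $y_ie^{-\phi_i}$, stopped at $\tau\wedge\tau_i$, is a nonnegative supermartingale with initial value $1/m$. For $k<\tau_i$ we have $\phi_i(k)\le1$, because $2\eta t_1=1$ and $2\eta t_i=t_{i-1}/8$ for $i\ge2$. The maximal inequality gives
$$\mathbb P[\tau<\infty]\le\frac{ne}{4\eta m}\le\frac{3n}{8\gamma m}.$$

The supermartingale for $i=n$ also gives
$$\mathbb P[\alpha_n(k)=1,\ k<\tau\wedge\tau_{n-1}]\le\frac1m,\qquad \mathbb E\big[y_n(\tau_{n-1});\ \tau_{n-1}\le k\wedge\tau\big]\le\frac{e^{-\rho^{n-1}}}m .$$
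After time $\tau_{n-1}$, the coordinate $y_n$ cannot increase until agent $n$ plays action $1$. Therefore
$$\mathbb P[\alpha_n(k)=1]\le\frac{3n}{8\gamma m}+\frac1m+\frac{(k+1)e^{-\rho^{n-1}}}{m}.$$
This is at most $n/(\gamma m)$ when $k+1\le e^{\rho^{n-1}}$, and $\rho=1/(32\gamma)$. □

## B Proof of Theorem 4.2

We use three standard results.

1. *Slow manifolds* [20]. Let $\dot\xi=\Phi(\xi,z,\lambda)$, $\dot z=\lambda\Psi(\xi,z,\lambda)$ be smooth. Suppose that $\Phi(\xi^*(z),z,0)=0$ near $K$ and that $\partial_\xi\Phi$ is Hurwitz there. Then, for small $\lambda>0$, there is a locally invariant, normally attracting graph $\xi=\xi_\lambda(z)$ over $K$, and $\xi_\lambda\to\xi^*$ in $C^1(K)$ as $\lambda\to0$.

2. *Structural stability* [21]. A hyperbolic attractor of a flow persists, up to orbit equivalence, under $C^1$-small perturbations.

3. *Stochastic approximation* [22, Proposition 4.2 and Theorems 5.7 and 7.3]. Consider a bounded recursion with Lipschitz mean field, bounded martingale-difference noise, and deterministic steps with $\sum\epsilon(k)=\infty$ and $\sum\epsilon(k)^2<\infty$. Its limit set is almost surely invariant. It lies in a given attractor with positive probability if the basin contains an attainable point. A point is attainable if each of its neighborhoods is visited after any given time with positive probability.

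*The game.* All agents have actions $\{0,1\}$. There are $d$ main agents and finitely many helpers. Helper $l$ is specified by two functions $A_l,g_l$ of the main agents' actions. We require $A_l>\max\{g_l,0\}$ at all pure profiles and $g_l>0$ on $K$. Its payoff is $A_l-\alpha_lg_l$. Every main agent receives a large constant plus
$$f=-\sum_l\alpha_lg_l .$$
All payoffs are positive, and $f$ is an exact potential. At the end we multiply all payoffs by a constant $c$ that puts them in $(0,1]$. This only rescales time in the mean field.

*The reduced field.* Main agents are unperturbed near $K$. Let $y_l$ be the strategy coordinate of helper $l$ for action $1$, and let $\sigma_l$ be the probability that it plays this action. Taking conditional expectations in (1) gives
$$\dot y_l=A_l(z)(\sigma_l-y_l)-g_l(z)\sigma_l(1-y_l),\qquad \dot z_i=-z_i(1-z_i)\sum_l\sigma_l\,\partial_ig_l(z).$$
Set $y_l=\lambda\xi_l$. For bounded $\xi$, (2) gives $\sigma_l=\lambda(\xi_l+\frac12)+O(\lambda^2)$ with a smooth remainder. Thus
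$$\dot\xi_l=\tfrac12A_l-g_l\,(\xi_l+\tfrac12)+O(\lambda).$$
The first result above applies with $\xi_l^*=A_l/(2g_l)-\frac12>0$. On the slow manifold, $\dot z=\lambda v_\lambda(z)$, and $v_\lambda$ converges in $C^1(K)$ to the field with components
$$z_i(1-z_i)\,\Theta_i(z),\qquad \Theta=-\tfrac12\sum_lA_l\nabla\log g_l .$$

*Density.* Let $w$ and $g$ be multilinear extensions of functions on $\{0,1\}^d$, with $g>0$. Take $C'>\max g$ and $C$ large. The two helpers
$$(A,g)=(Cg-2w,\ g),\qquad (A,g)=\big(C(C'-g),\ C'-g\big)$$
are admissible, and together they contribute exactly $w\nabla\log g$ to $\Theta$.

Let $\mathcal V$ be the $C^1(K)$-closure of the linear span of these fields. Choose $g=1+t\phi$ with $\phi$ a linear form, and differentiate $q$ times at $t=0$. This shows that $w\nabla\phi^q\in\mathcal V$. Powers of linear forms span the polynomials, so $w\nabla p\in\mathcal V$ for every polynomial $p$. Then
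$$p\,e_i=\nabla(z_ip)-z_i\nabla p\in\mathcal V,$$
and $\mathcal V$ contains every smooth field on $K$.

Begin with one special helper, having $A_0=2$ and $g_0=\beta-\alpha_1$. Add finitely many pairs so that the limiting reduced field is within $\eta/2$ of $v$ in $C^1(K)$. Taking $\lambda_0$ small proves (a).

*The stochastic process.* By structural stability and normal attraction, the mean field has an interior attractor orbit equivalent to $\Gamma$. Under (2), both actions of every agent always have positive probability.

Given an interior target, consider the path on which each agent plays $1$ exactly when its coordinate is below the target. The steps vanish and are not summable, and rewards are bounded away from zero, so this path converges to the target. Each of its finite initial segments has positive probability. Hence every interior point is attainable, and the limit set lies in the attractor with positive probability. The limit set is invariant and the attractor has no stationary point, so $x(k)$ does not converge on that event.

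Finally, on the same event, the conditional probability that agent $1$ plays $1$ while the special helper plays $0$ is eventually at least $(1-\beta)(1-O(\lambda))$. At such a profile, the special helper gains $c(1-\beta)$ by switching. The strong law for bounded martingale differences proves (b) with $\gamma=c(1-\beta)/2$. □
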